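# The Price of Committing to One Prompt

Claude

*Autonomous unpublished manuscript*

### How Far Certified Selection Can Be Derandomized

**Abstract.** Li and Long certify a randomized choice among $M$ prompts at a price set by its divergence from a prior, while their certificate for a single winner pays $\log M$. We ask how much of this saving survives when the selector has no coins and must return one prompt. Almost all of it does. For every library with losses in $[0,1]$ and every law $Q$ on it, a deterministic rule that reads $k$ examples returns a prompt whose expected risk exceeds that of $Q$ by $O(\log^2k\cdot\log\log M/k)$. This gives deterministic PAC-Bayesian certificates for libraries of doubly exponential size. The dependence on $M$ cannot be removed. For every $k$ there is a finite library on which every deterministic selector can be forced to return a prompt of risk at least $0.99$, although $99\%$ of the prompts have risk zero. Quantitatively, the price grows at least like the iterated logarithm of $M$. As a consequence, some multiclass problem has a randomized proper learner and no deterministic one.

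## 1 Introduction

Score $M$ prompts on $k$ validation examples, and suppose that many of them do well. Li and Long (2026) show that it then pays to randomize. Their selector, *stability-constrained adaptive randomization* (SCAR), draws from a Gibbs posterior. Its risk certificate carries a surcharge of order $\sqrt{\mathrm{KL}/k}$, where $\mathrm{KL}$ is the divergence from a fixed prior. For the greedy winner the surcharge is of order $\sqrt{\log M/k}$. The first bound does not involve the size of the library. The second is already vacuous for the library of all token strings of length comparable to $k$.

**A running example.** Let half of the prompts be perfect, and let each of the others err independently with probability $1/2$ on each example. If $M\gg2^k$, many of these guessers also make no validation error. A random prompt among those with no error is very likely to be perfect. The first such prompt is very likely to be a guesser if the guessers are listed first. This defeats one tie-breaking rule, but a deterministic selector may use the whole table of losses in any way it likes. Our question is:

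> *How much risk must a selector give up if it has no coins and has to commit to one prompt?*

**Examples as seeds.** The order of the examples supplies at most $\log_2k!$ random bits, too few to simulate a draw from a large library. We use their contents instead. Each example receives a name in a tournament, and a few names determine a shortlist. The names are arranged so that a shortlist can misrepresent an example only if that example's name beats all the names that generated the shortlist. A dominating set of names therefore generates a shortlist that serves the whole sample.

**Main results.**

1. **Deterministic certificates at price $\log\log M$.** Any law on $M$ prompts can be rounded to one prompt, deterministically, with expected excess risk $O(\log^2k\cdot\log\log M/k)$ (Theorem 4.3). Applied to SCAR, the rounding preserves the leading constant of its certificate in a range that includes $M=\exp(\exp(k^{0.49}))$ (Corollary 4.4).
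2. **A sharp threshold for one example.** Without data, nontrivial rounding needs $\log_2M-O(1)$ coins. With one example it needs $(\tfrac12+o(1))\log_2M$ coins, and this many suffice (Theorem 4.5).
3. **No deterministic guarantee is free of $M$.** On a large enough library, every deterministic selector can be made to fail on all the examples it did not see (Theorem 5.1). The excess risk is at least $\min\{1/4,(\log^*M-\log^*k-4)/(8k)\}$. This separates randomized from deterministic proper learning (Corollary 5.3).

The two general bounds do not match in $M$. We do not determine where the truth lies between $\log^*M$ and $\log\log M$.

## 2 Related work

**Derandomizing PAC-Bayes.** Single-draw bounds certify one hypothesis sampled from the posterior, so they still need coins (Blanchard and Fleuret, 2007; Catoni, 2007). Other methods certify a majority vote (Langford and Shawe-Taylor, 2002), which leaves the library, or a posterior mean, which needs structure such as smoothness (Lemire Paquin et al., 2026). A point-mass posterior pays its full description length, as in recent certificates for language-model judges (Lamb et al., 2026). Noarov and Roth (2026) remove prediction-time randomness in multicalibration, a different task. Livni and Moran (2020) show that PAC-Bayes bounds can fail on a learnable class. In our lower bound the PAC-Bayes bound succeeds and every deterministic selector fails.

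**Coins from data.** Haussler et al. (1991) use examples to simulate a learner's coins, in the manner of von Neumann (1951). In our setting that method gives excess risk $O(\log(Mk)/k)$ (Lemma A.4), and empirical risk minimization gives $O(\sqrt{\log M/k})$. These are the earlier distribution-free methods we know for arbitrary libraries. Our construction combines three classical tools: the tournaments of Schütte's problem (Erdős, 1963), averaging samplers (Zuckerman, 1997), and sample compression (Littlestone and Warmuth, 1986). Its recursion resembles block-source extraction (Nisan and Zuckerman, 1996), but it assumes no entropy in the data.

**Free sets and proper learning.** Our main lower bound is a finite version of Kuratowski's (1951) free-set argument, with covering families in place of cardinals. Shelah (1988) orders his choices in a similar way, and Ben-David et al. (2019) brought the infinite argument to learning theory. Daniely and Shalev-Shwartz (2014) constructed learnable multiclass problems with no proper learner. We borrow their device of labels that name the hypothesis. The proof of Theorem 4.5 uses minimax and sampling in the manner of Lipton and Young (1994).

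## 3 Selectors and their price

### 3.1 Libraries and coins

A *library* consists of measurable losses $\ell_t:\mathcal Z\to[0,1]$, one for each prompt $t\in[M]$. The *store* is a sample $S=(Z_1,\dots,Z_k)\sim P^k$. The risk and score of a prompt are
$$L(t)=\mathbb E_{Z\sim P}\,\ell_t(Z),\qquad \widehat L_S(t)=\frac1k\sum_{i=1}^k\ell_t(Z_i).$$
For a law $Q$ on $[M]$, we write $\ell_Q$, $L(Q)$ and $\widehat L_S(Q)$ for the averages over $t\sim Q$.

**Definition 3.1 (Selector and price).** A *selector with $k$ examples and $B$ coins* is a measurable map $\phi:\mathcal Z^k\times\{0,1\}^B\to[M]$. Its output is $T=\phi(S,\omega)$, where $\omega$ is uniform and independent of $S$. It is *deterministic* if $B=0$. Put
$$\Delta(M,k,B)=\sup_{\text{library},\,Q}\ \inf_\phi\ \sup_P\ \bigl\{\mathbb E\,L(T)-L(Q)\bigr\}.$$
The *price of determinism* is $\Delta(M,k)=\Delta(M,k,0)$.

The selector knows the library and $Q$, may use the order of the examples, and has unlimited computation. It does not know $P$.

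Our lower bounds use the *subset library*, in which an example is the set of prompts that err on it:
$$\mathcal Z=2^{[M]},\qquad \ell_t(z)=\mathbf 1\{t\in z\}.$$

### 3.2 The certificate to be matched

Fix a prior $\Pi$, an inverse temperature $\lambda>0$ and a level $\delta$. SCAR uses the posterior $Q_\lambda\propto\Pi e^{-\lambda\widehat L_S}$. Its free energy and certificate are
$$F_\lambda=-\frac1\lambda\log\sum_t\Pi(t)e^{-\lambda\widehat L_S(t)}=\min_Q\Bigl\{\widehat L_S(Q)+\frac{\mathrm{KL}(Q\|\Pi)}{\lambda}\Bigr\},$$
$$\mathrm{Cert}_k=F_\lambda+\frac{\log(1/\delta)}{\lambda}+\frac{\lambda}{8k}.$$
Theorem 6.1 of Li and Long (2026), used without a gate, states that $L(Q_\lambda)\le\mathrm{Cert}_k$ with probability at least $1-\delta$.

Throughout, $C$ denotes a universal constant and $\log$ is the natural logarithm. We set $\mathrm{tow}_0(x)=x$ and $\mathrm{tow}_{h+1}(x)=2^{\mathrm{tow}_h(x)}$. The iterated logarithm $\log^*x$ is the least $h$ with $\mathrm{tow}_h(1)\ge x$.

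## 4 The rounding principle

We first show how one round replaces $D$ prompts by about $\sqrt D$. Repeating it leaves a shortlist so small that the order of the examples can supply the remaining coins.

### 4.1 One round

A *tournament* specifies, for each pair of distinct vertices, which one beats the other. No vertex beats itself.

**Lemma 4.1 (Names and shortlists).** *Let $Q$ be supported on at most $D$ prompts, and let $\gamma>0$. Let $m\ge1$ and $D'\ge4m^2\sqrt D/\gamma^2$ be integers. There exist*

- *a tournament on a finite set $V$,*
- *a measurable naming map $u:\mathcal Z\to V$, and*
- *for each word $w\in V^m$, a law $Q_w$ that is uniform on a list of $D'$ prompts, with repetitions allowed,*

*such that for all $z$ and $w$,*
$$\ell_{Q_w}(z)>\ell_Q(z)+\gamma\quad\Longrightarrow\quad u(z)\text{ beats every letter of }w.\tag{1}$$

*Proof idea.* A suitable tournament with names of $O(rm)$ bits lets an example beat all the letters of any $r$ words. Random lists of length about $(D/r+rm^2)/\gamma^2$ ensure that fewer than $r$ words misrepresent any one example. Taking $r\approx\sqrt D$ gives the stated length (Appendix B.1).

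### 4.2 Certificates without coins

**Algorithm 1 (Tournament rounding).** The input is a law $Q$ on $[M]$ and examples $Z_1,\dots,Z_s$. Set
$$m=\lceil\log_2(s+1)\rceil,\qquad R=\lceil\log_2\log_2M\rceil,\qquad Q^0=Q,\qquad D_0=M.$$
For $j=1,\dots,R$:

1. Take the objects of Lemma 4.1 for $Q^{j-1}$, with $\gamma=1/s$ and list length $D_j=\lceil4m^2s^2\sqrt{D_{j-1}}\rceil$. They are fixed in advance for each of the finitely many possible laws $Q^{j-1}$.
2. Choose indices $i_1,\dots,i_m$ such that every name $u(Z_i)$ equals, or is beaten by, a letter of $w=(u(Z_{i_1}),\dots,u(Z_{i_m}))$. Such indices exist by Lemma A.2(ii). Take the lexicographically first choice.
3. Set $Q^j=Q_w$.

Return $Q^\star=Q^R$.

**Proposition 4.2 (A small shortlist).** *Let $M\ge4$ and $s\ge3$. The law $Q^\star$ is supported on at most $50s^8$ prompts. For every $P$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
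$$L(Q^\star)\le L(Q)+\frac{R+2Rm\log s+2\log(1/\delta)}{s}.$$

Each round records only $m$ indices, so it costs $m\log s$ nats however long the names are. The rate is $1/s$ because the shortlist serves every sampled example individually.

**Theorem 4.3 (Deterministic rounding).** *Let $M\ge4$ and $k\ge6$.*

*(i) **Expected risk.***
$$\Delta(M,k)\le C\,\frac{\log^2k\cdot\log\log M}{k}.$$

*(ii) **Realized risk.** For every library, every law $Q$ on it and every $\delta\in(0,1/2]$, there is a deterministic selector with $k$ examples such that, for every $P$, with probability at least $1-\delta$,*
$$L(T)\le L(Q)+C\sqrt{\frac{\log(1/\delta)}{k}}+C\,\frac{\log^2k\cdot\log\log M}{k}.$$

**Corollary 4.4 (Deterministic SCAR).** *Let $M\ge4$, $6\le s<k$ and $\delta\in(0,1/2]$. Let $\mathrm{Cert}_{k-s}$ be SCAR's certificate on the first $k-s$ examples. There is a deterministic selector with $k$ examples such that, for every $P$, with probability at least $1-2\delta$,*
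$$L(T)\le\mathrm{Cert}_{k-s}+C\sqrt{\frac{\log(1/\delta)}{s}}+C\,\frac{\log^2s\cdot\log\log M}{s}.$$

**The leading constant survives.** Fix $\delta$, and tune $\lambda$ to a divergence budget $\kappa\le k$ with $\kappa\to\infty$. SCAR's surcharge at that budget is $(1+o(1))\sqrt{\kappa/(2k)}$. If $\log^2k\cdot\log\log M=o(\sqrt{k\kappa})$, we can let $s/k\to0$ slowly enough that both extra terms are $o(\sqrt{\kappa/k})$. The deterministic surcharge then has the same leading constant.

### 4.3 The square root is optimal for one example

With no examples, $\Delta(M,0,B)\ge1-2^B/M$. To see this, take the subset library, let $Q$ be uniform, and let $P$ be the point mass on the set of possible outputs. One example halves the number of coins needed to keep the price away from $1$.

**Theorem 4.5 (One example is worth half of the coins).** *For all integers $M\ge3$, $B\ge0$ and $N\ge2$,*
$$1-\frac1N-\frac{2N^24^B\log M}{M}\ \le\ \Delta(M,1,B)\ \le\ \frac12+2M^{1/4}2^{-B/2}.$$
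*In particular, let $B=\lfloor\beta\log_2M\rfloor$ and $M\to\infty$. The price tends to $1$ if $\beta<1/2$, and is at most $1/2+o(1)$ if $\beta>1/2$.*

## 5 Why the library size must appear

A randomized selector can match $L(Q)$ with no examples at all. We now show that no fixed number of examples and coins does so for every $M$.

### 5.1 Failing on every unseen example

**Theorem 5.1 (Unseen examples).** *Let $k,N\ge1$ and $B\ge0$ be integers, let $\eta\in(0,1)$, and suppose that*
$$M\ge\mathrm{tow}_{N-1}\bigl(2^{B+1}N^k\lceil2N/\eta\rceil\bigr).$$
*For every selector with $k$ examples and $B$ coins on the subset library, there are sets $z_1,\dots,z_N\subseteq[M]$ with the following properties.*

*(a) $|z_1\cup\dots\cup z_N|\le\eta M$.*

*(b) For each $j$, on every store with entries in $\{\varnothing\}\cup\{z_i:i\ne j\}$ and for every value of the coins, the output lies in $z_j$.*

By (a), almost every prompt is correct on all $N$ examples. By (b), the selected prompt is wrong on each one that was not drawn.

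*Proof idea.* Adding the selector's outputs to $z_j$ changes its outputs on stores that contain $z_j$, so the requirements are circular. We break the circle by restricting each $z_j$ to a finite menu, with much smaller menus for later indices. An early set can then contain the relevant outputs for all possible later choices (Appendix C.1).

**Corollary 5.2 (The price is unbounded).**

*(i) **No certificate free of $M$.** Fix $k$ and $\eta\in(0,1/2]$, and let $M$ be large enough. For every deterministic selector with $k$ examples on the subset library, there is a law $P$ under which $L(T)\ge1-\eta$ with probability one. Under the same $P$, at least $(1-\eta)M$ prompts have risk zero. Moreover, SCAR with the uniform prior and $\lambda=\sqrt{8k\log(2/\delta)}$ has, with probability one,*
$$\mathrm{Cert}_k\le\sqrt{\frac{\log(2/\delta)}{2k}}.$$

*(ii) **Rate.** For all $M$ and $k$,*
$$\Delta(M,k)\ge\min\Bigl\{\frac14,\ \frac{\log^*M-\log^*k-4}{8k}\Bigr\}.$$

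Part (i) bounds the true risk of the selected prompt, so no sharper analysis of a deterministic selector can avoid it.

### 5.2 Proper learning can require coins

A learner is *proper* if it always returns a member of the hypothesis class.

**Corollary 5.3 (Separation).** *There is a countable multiclass hypothesis class, on a countable domain, that is PAC learnable in the realizable setting by a randomized proper learner and by no deterministic proper learner.*

The obstruction is statistical: the deterministic learner may use unlimited computation.

## 6 Discussion

**What randomization saves.** Comparing SCAR with the greedy winner suggests that randomization saves up to $\log M$ nats. Against the best deterministic selector, its worst-case statistical advantage is far smaller. To match a given law within $0.1$ in expected risk, $O(\log\log M\cdot(\log\log\log M)^2)$ examples suffice and $\Omega(\log^*M)$ are necessary.

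**Evaluations and computation.** Algorithm 1 reads the whole loss table, and we do not claim that it is efficient. Reading much of the table is unavoidable. Suppose a deterministic selector evaluates at most $q$ prompts. Answer every evaluation with loss $1$, and let $z$ consist of the evaluated prompts and the output. Under the point mass on $z$, the selector has risk $1$ and the uniform law has risk at most $(q+1)/M$. Coins therefore remain valuable for saving model calls.

**Open directions.** The main problem is to close the gap between $\log^*M$ and $\log\log M$. Theorem 4.5 shows that the square root is optimal for one example, but its proof does not extend to rules that combine several examples arbitrarily. A second question is whether the rounding can run in time polynomial in $M$ and $k$. A third is whether Corollary 4.4 holds without reserving examples for the rounding.

---

# Appendix

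**Organization.** Appendix A gives known tools in the forms we need. Appendix B proves the results of Section 4, and Appendix C those of Section 5.

## A Preliminaries

**Lemma A.1 (Hoeffding and Chernoff bounds).** *If $\bar X$ is the mean of $n$ independent $[0,1]$-valued variables, then for $\lambda\in\mathbb R$ and $\gamma>0$,*
$$\mathbb Ee^{\lambda(\bar X-\mathbb E\bar X)}\le e^{\lambda^2/(8n)},\qquad \mathbb P(\bar X-\mathbb E\bar X>\gamma)\le e^{-2n\gamma^2}.$$
*If $Y$ is binomial with mean $\mu\le\mu'$, then $\mathbb P(Y\le\mu/2)\le e^{-\mu/8}$ and $\mathbb P(Y\ge2\mu')\le e^{-\mu'/3}$.*

**Lemma A.2 (Tournaments; Erdős, 1963).**

*(i) For every integer $q\ge1$ there is a tournament on $8^q$ vertices in which any $q$ or fewer vertices are all beaten by some one vertex.*

*(ii) Any set $U$ of at most $s$ vertices in a tournament has a subset of size at most $\lceil\log_2(s+1)\rceil$ such that each vertex of $U$ belongs to the subset or is beaten by a member of it.*

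*Proof.* (i) Orient the edges independently and uniformly. The probability that some $q$-set has no vertex beating all of it is at most
$$8^{q^2}(1-2^{-q})^{8^q-q}\le\exp\{3q^2\log2-(4^q-1)\}<1,$$
because $4^q-1\ge3q^2$.

(ii) Some vertex of $U$ beats at least half of the others. Select it, and delete it together with the vertices it beats. This at least halves $|U|+1$. Repeat. ∎

**Lemma A.3 (A single draw; Catoni, 2007).** *If $T'$ has conditional law $Q_\lambda$ given $\widehat L_S$, then $L(T')\le\mathrm{Cert}_k$ with probability at least $1-\delta$.*

*Proof.* Since $Q_\lambda(t)=\Pi(t)e^{\lambda(F_\lambda-\widehat L_S(t))}$, Lemma A.1 gives
$$\mathbb Ee^{\lambda(L(T')-F_\lambda)}=\sum_t\Pi(t)\,\mathbb Ee^{\lambda(L(t)-\widehat L_S(t))}\le e^{\lambda^2/(8k)}.$$
Apply Markov's inequality. ∎

**Lemma A.4 (Coins from the order; after von Neumann, 1951).** *Consider $D$ prompts and a store of $s\ge2$ examples. Let $Q_S$ be a law on the prompts that is a measurable function of $\widehat L_S$. Fix $\delta\in(0,1)$ and put $b=\lceil\log_2(2D/\delta)\rceil$. There is a deterministic selector $T$ with the following property. For every $P$, on an enlarged probability space there is a prompt $T'$ with conditional law $Q_S$ given $\widehat L_S$, and*
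$$\mathbb P\bigl(L(T)>L(T')+144\,b/s\bigr)\le\delta.$$

*Proof.* We may assume $144b<s$.

*Step 1 (the selector).* Let $X_i=(\ell_t(Z_i))_t$, and form the $\lfloor s/2\rfloor\ge s/3$ consecutive pairs. Each unequal pair yields a bit, according to whether it is in increasing lexicographic order. Condition on the unordered pairs and on any leftover vector. These determine $\widehat L_S$, and the bits are conditionally independent and fair.

Extend the bits by auxiliary coins to the binary expansion of a uniform $\xi\in[0,1)$. Partition $[0,1)$ into intervals of lengths $Q_S(t)$, and let $T'$ label the interval containing $\xi$.

If there are at least $b$ unequal pairs, let $T$ label the interval containing the $b$-bit truncation of $\xi$. Otherwise let $T$ be the first minimizer of $\widehat L_S$. Thus $T$ uses no auxiliary coins. Truncation changes the label with probability at most $D2^{-b}\le\delta/2$.

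*Step 2 (no heavy atom).* Let $1-a$ be the largest mass of an atom of $X_1$, with $a=1$ if there is none. Each pair is unequal with probability at least $a$. If $a\ge24b/s$, the number of unequal pairs has mean at least $8b$. It is therefore below $b$ with probability at most $e^{-b}\le\delta/2$, and the claim follows.

*Step 3 (a heavy atom).* Suppose $a<24b/s$, and let $x$ be the heaviest atom. Except with probability $e^{-8b}\le\delta/2$, at most $48b$ of the $X_i$ differ from $x$. Then for all $t$,
$$|L(t)-\widehat L_S(t)|\le|L(t)-x_t|+|x_t-\widehat L_S(t)|\le72b/s.$$
So an empirical minimizer has risk within $144b/s$ of the smallest risk. Together with Step 1, this covers both branches of the selector. ∎

## B The rounding principle

### B.1 Proof of Lemma 4.1

*Step 1 (the tournament).* Let $r=\lceil\sqrt D\rceil\le2\sqrt D$. Take the tournament of Lemma A.2(i) with $q=rm$. There are $|V|^m=2^{3rm^2}$ words.

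*Step 2 (the lists).* For each word $w$, independently draw $D'$ prompts i.i.d. from $Q$, and let $Q_w$ be their empirical law. Fix a set $W$ of $r$ words and a function $f:\operatorname{supp}Q\to\{0,1\}$. By Hoeffding's inequality, the bound
$$\frac1r\sum_{w\in W}\mathbb E_{Q_w}f\le\mathbb E_Qf+\gamma\tag{2}$$
fails with probability at most $e^{-2rD'\gamma^2}\le e^{-8rm^2\sqrt D}$. The number of pairs $(W,f)$ is at most
$$2^{3r^2m^2+D}\le2^{7rm^2\sqrt D}.$$
So we can fix the lists so that (2) holds for all pairs. Since (2) is affine in $f$, it then holds for every $f$ with values in $[0,1]$.

*Step 3 (the names).* Call $w$ *bad for $z$* if $\ell_{Q_w}(z)>\ell_Q(z)+\gamma$. If $r$ words were bad for $z$, they would violate (2) for $f(t)=\ell_t(z)$. So the bad words contain fewer than $rm$ letters in total. Let $u(z)$ be the first vertex that beats all of these letters. This gives (1). The map $u$ is measurable because it is determined by finitely many measurable conditions. ∎

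### B.2 Proof of Proposition 4.2

*Step 1 (size).* Put $A=5m^2s^2$. Then $D_j\le A\sqrt{D_{j-1}}$, so $D_j\le A^2M^{2^{-j}}$ by induction. Since $M^{2^{-R}}\le2$ and $m\le s$, we get $D_R\le50s^8$.

*Step 2 (every sampled example is served).* In each round, the name $u(Z_i)$ equals or is beaten by a letter of $w$. It therefore does not beat every letter. By (1), $\ell_{Q^j}(Z_i)\le\ell_{Q^{j-1}}(Z_i)+1/s$. Summing over rounds,
$$\ell_{Q^\star}(Z_i)\le\ell_Q(Z_i)+R/s\qquad\text{for all }i\le s.\tag{3}$$

*Step 3 (compression).* Let $d=Rm$. For a fixed sequence $I\in[s]^d$, run the algorithm with the indices in $I$ in place of those chosen in its second step, and call the result $Q_I$. This law depends only on the examples indexed by $I$. Define
$$E_I=\{z:\ell_{Q_I}(z)>\ell_Q(z)+R/s\},\qquad \varepsilon=\frac{2\bigl(d\log s+\log(1/\delta)\bigr)}{s}.$$
If $\varepsilon\ge1$ the proposition is trivial, so assume $\varepsilon<1$. As $s\ge3$, this implies $d\le s/2$.

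At least $s/2$ examples are not indexed by $I$, and they are independent of $Q_I$. Hence
$$\mathbb P\bigl(P(E_I)>\varepsilon\text{ and no }Z_i\text{ lies in }E_I\bigr)\le e^{-\varepsilon s/2}=\delta s^{-d}.$$
Take a union bound over the $s^d$ sequences. By (3), no $Z_i$ lies in $E_I$ for the sequence that the algorithm actually chooses. So with probability at least $1-\delta$, that sequence has $P(E_I)\le\varepsilon$. Since losses lie in $[0,1]$, we obtain $L(Q^\star)\le L(Q)+R/s+\varepsilon$. ∎

### B.3 Proofs of Theorem 4.3 and Corollary 4.4

*Proof of Theorem 4.3.* Let $s=\lfloor k/2\rfloor$ and run Algorithm 1 on the first $s$ examples. Condition on its output $Q^\star$. We apply Lemma A.4 to the next $s$ examples and the at most $50s^8$ prompts in the support of $Q^\star$.

(i) Use the constant rule $Q_S=Q^\star$ and level $1/s$. Then $b=O(\log s)$, so
$$\mathbb E[L(T)\mid Q^\star]\le L(Q^\star)+C\log s/s.$$
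Proposition 4.2 at level $1/s$ gives $\mathbb EL(Q^\star)\le L(Q)+CRm\log s/s$. Finally, $R=O(\log\log M)$ and $m=O(\log s)$.

(ii) Let $Q_S$ be the Gibbs posterior with prior $Q^\star$ and $\lambda=\sqrt{8s\log(4/\delta)}$. Each of the following three bounds fails with probability at most $\delta/4$:
$$L(T)\le L(T')+\frac{C\log(s/\delta)}{s},$$
$$L(T')\le F_\lambda+\sqrt{\frac{\log(4/\delta)}{2s}},$$
$$\widehat L_S(Q^\star)\le L(Q^\star)+\sqrt{\frac{\log(4/\delta)}{2s}}.$$
They follow from Lemmas A.4, A.3 and A.1 respectively. The variational formula gives $F_\lambda\le\widehat L_S(Q^\star)$. Combine these with Proposition 4.2 at level $\delta/4$. The terms $\log(1/\delta)/s$ are absorbed by the square-root term unless the claimed bound exceeds $1$. ∎

*Proof of Corollary 4.4.* Compute $Q_\lambda$ on the first $k-s$ examples. With probability at least $1-\delta$, we have $L(Q_\lambda)\le\mathrm{Cert}_{k-s}$.

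Replace $Q_\lambda$ by the first nearest point $Q$ of a fixed finite $1/s$-net in total variation. This changes the risk by at most $1/s$, and it makes the overall selector measurable. The last $s$ examples are independent of $Q$, so Theorem 4.3(ii) applies to them. ∎

### B.4 Proof of Theorem 4.5

*Upper bound.* Apply Lemma 4.1 with $D=M$, $m=1$, $D'=2^B$ and $\gamma=2M^{1/4}2^{-B/2}$. Given $Z_1$, use the coins to draw from $Q_{u(Z_1)}$. Let $Z_0\sim P$ be independent. By (1),
$$\ell_{Q_{u(Z_1)}}(Z_0)\le\ell_Q(Z_0)+\gamma+\mathbf 1\{u(Z_0)\text{ beats }u(Z_1)\}.$$
By exchangeability, the indicator has mean at most $1/2$.

*Lower bound.* Take the subset library and the uniform law $Q$. Put $D=2^B$, and let $\Lambda(z)\in[M]^D$ list the selector's outputs on $z$ over all values of the coins. Let $r=\lceil ND\log M\rceil$.

Below, $U$ ranges over subsets of $[M]$ of size at most $ND$. Say that a list $A\in[M]^D$ *absorbs* $U$ if there is a set $z\supseteq U$ with $|z|\le rND$ and $\Lambda(z)=A$.

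*Step 1 (some list absorbs most sets).* We claim that for every law $\nu$ on the sets $U$, some list absorbs $U\sim\nu$ with probability greater than $1-1/N$. Suppose not, and draw $U_1,\dots,U_r$ independently from $\nu$. The probability that some list absorbs all of them is at most $M^D(1-1/N)^r<1$. But $\Lambda(U_1\cup\dots\cup U_r)$ always absorbs all of them, a contradiction.

*Step 2 (minimax).* The game is finite, so by the minimax theorem there is a law $\pi$ on lists such that every fixed $U$ is absorbed by $A\sim\pi$ with probability greater than $1-1/N$.

Draw $A_1,\dots,A_N$ independently from $\pi$. Let $U_j$ be the set of entries of the lists $A_i$ with $i\ne j$. It is independent of $A_j$. By a union bound, there is an outcome in which $A_j$ absorbs $U_j$ for every $j$.

*Step 3 (the hard law).* Let $z_j$ witness that $A_j$ absorbs $U_j$, and let $P=\frac1N\sum_j\delta_{z_j}$. On input $z_i$ the output is an entry of $A_i$, so it lies in $z_j$ for all $j\ne i$. Hence $L(T)\ge1-1/N$, while
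$$L(Q)\le\frac{rND}{M}\le\frac{2N^2D^2\log M}{M}.$$
For $\beta<1/2$, let $M\to\infty$ and then $N\to\infty$. ∎

## C Why the library size must appear

### C.1 Proof of Theorem 5.1

Put $b=\lceil2N/\eta\rceil$ and $K=2^BN^k$. For sets $(y_i)_{i\ne j}$, let $\Lambda_j((y_i)_{i\ne j})$ be the set of all outputs of the selector on stores with entries in $\{\varnothing\}\cup\{y_i:i\ne j\}$, over all values of the coins. It has at most $K$ elements.

*Step 1 (scales).* Define $r_N=K$ and $r_{j-1}=r_j2^{br_j}$, so that
$$r_j=K\prod_{i>j}2^{br_i}.$$
Put $x_j=br_j$. Then $2x_{j-1}=2x_j2^{x_j}\le2^{2x_j}$. It follows that
$$2x_1\le\mathrm{tow}_{N-1}(2bK)\le M,$$
and so $br_j\le M$ for every $j$.

*Step 2 (menus).* For each $j$, partition $[M]$ into $br_j$ blocks of size at most $2M/(br_j)$. Let $\mathcal F_j$ consist of all unions of $r_j$ blocks. This family has three properties:

- it has at most $2^{br_j}$ members;
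- each member has size at most $2M/b\le\eta M/N$;
- every set of at most $r_j$ prompts is contained in some member.

*Step 3 (choices).* Choose $z_1,\dots,z_N$ in this order. Given $z_1,\dots,z_{j-1}$, put
$$U_j=\bigcup_{y_{j+1}\in\mathcal F_{j+1},\,\dots,\,y_N\in\mathcal F_N}\Lambda_j(z_1,\dots,z_{j-1},y_{j+1},\dots,y_N).$$
Then $|U_j|\le K\prod_{i>j}|\mathcal F_i|\le r_j$. So we can choose $z_j\in\mathcal F_j$ containing $U_j$.

The later sets are chosen from their menus, so $\Lambda_j((z_i)_{i\ne j})\subseteq U_j\subseteq z_j$. This is (b). Property (a) follows from $|z_j|\le\eta M/N$. ∎

### C.2 Proof of Corollary 5.2

(i) Apply Theorem 5.1 with $B=0$ and $N=\lceil k/\eta\rceil$. Let $P$ be the law of $z_J$ for a uniform index $J\in[N]$. At least $N-k$ indices are not drawn, so (b) gives
$$L(T)\ge1-k/N\ge1-\eta.$$
By (a), at least $(1-\eta)M\ge M/2$ prompts have loss zero on the support of $P$. Hence $F_\lambda\le(\log2)/\lambda$, and
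$$\mathrm{Cert}_k\le\frac{\log(2/\delta)}{\lambda}+\frac{\lambda}{8k}=\sqrt{\frac{\log(2/\delta)}{2k}}.$$

(ii) Let $N=\min\{2k,\ \log^*M-\log^*k-4\}$. Since $\Delta(M,k)\ge0$, we may assume $N\ge1$. Take $B=0$ and $\eta=1/4$. The argument of the tower in Theorem 5.1 is
$$16N^{k+1}\le32k(2k)^k\le2^{5+k+k^2}\le2^{2^{k+2}}\le\mathrm{tow}_4(k).$$
The theorem applies, because
$$\mathrm{tow}_{N+3}(k)\le\mathrm{tow}_{N+3+\log^*k}(1)\le\mathrm{tow}_{\log^*M-1}(1)<M.$$

Let $P$ give mass $1/(2k)$ to each index $j\le N$, with example $z_j$, and the remaining mass to $\varnothing$. Each index is absent from the store with probability at least $1/2$. So (b) gives $\mathbb EL(T)\ge N/(4k)$. For the uniform law $Q$, (a) gives $L(Q)\le N/(8k)$. The difference is at least $N/(8k)$, as claimed. ∎

### C.3 Proof of Corollary 5.3

*Step 1 (the class).* For $n\ge2$, let $M_n$ satisfy the hypothesis of Theorem 5.1 with $k=n$, $N=2n$, $\eta=1/n$ and $B=0$. The domain consists of the pairs $(n,z)$ with $z\subseteq[M_n]$ and $|z|\le M_n/n$. We call $n$ the *level*. For $t\in[M_n]$, define
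$$h_{n,t}(x)=\begin{cases}\star&\text{if }x=(n,z)\text{ and }t\notin z,\\(n,t)&\text{otherwise.}\end{cases}$$

*Step 2 (a randomized proper learner).* Fix an accuracy $\varepsilon$ and a level $\delta$. If some observed label is not $\star$, it names the target, and the learner returns the target. Otherwise all sample points have the target's level $n$, and there are two cases.

If $n<4/(\varepsilon\delta)$, return any consistent hypothesis of level $n$. The number of such hypotheses is bounded in terms of $(\varepsilon,\delta)$, so the usual union bound for finite classes applies.

If $n\ge4/(\varepsilon\delta)$, return $h_{n,t}$ for a uniform $t$. On the region that the target labels $\star$, the expected error mass is at most $1/n$. By Markov's inequality it exceeds $\varepsilon/2$ with probability at most $\delta/2$. If the remaining region has mass above $\varepsilon/2$, then $k$ examples miss it with probability at most $e^{-\varepsilon k/2}$.

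A sample size depending only on $(\varepsilon,\delta)$ therefore suffices.

*Step 3 (no deterministic proper learner).* Consider such a learner with $k\ge2$ examples, and take $n=k$. Define a selector on the subset library of size $M_n$ as follows. Give the learner the examples $((n,z),\star)$, and return $t$ if it returns $h_{n,t}$. Return $1$ in all other cases, including stores that do not give a realizable sample.

Take the sets of Theorem 5.1, and draw $(n,z_J)$ for a uniform index $J\in[2k]$. By (a), these points lie in the domain, and some $h_{n,t}$ labels all of them $\star$. So the problem is realizable.

An output of another level has error $1$. By (b), an output of level $n$ errs on every index that was not drawn, so its error is at least $1/2$. Thus the learner has error at least $1/2$ with probability one. ∎
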